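\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RTV}{R_{\mathrm{TV}}}
\newcommand{\Iall}{I_{\mathrm{all}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{A Short Proof of a Corrected Partial Decode-Forward Bound for a Network with $N$ Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the partial decode-forward lower bound stated by Tang and Vu for a discrete memoryless network with one source, one destination and $N$ relays. The bound is false as printed: for each $N\geq2$ we give a network on which it promises $2N$ bits while the capacity is $2N-2+2/N$. We give a short proof of a corrected bound for all such networks with finite alphabets. It uses the same distributions, keeps the printed terms, and adds terms indexed by sets of two or more relays. It includes every rate allowed by the decoding constraints of Tang and Vu, agrees with their formula for $N=1$, and equals the capacity of our examples. In the proof, the relays forward random bin indices of an unsplit message, and the destination decodes backward from one block per message. The bin rates are explicit, so neither Fourier--Motzkin elimination nor a polymatroid argument is needed.
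\end{abstract}

%----------------------------------------------------
\section{Introduction}\label{sec:intro}
In the relay channel of van der Meulen \cite{meulen}, a third node assists the transmission from a source to a destination. Cover and El Gamal \cite{cover} showed that this node can help even if it recovers only some of the message. Their strategy is now called partial decode-forward.

Several extensions to larger networks are known. Xie and Kumar \cite{xie} let an ordered sequence of relays decode the whole message, and Ghabeli and Aref \cite{ghabeli} study partial decoding with two relays. Tang and Vu \cite{tangvu} (see also \cite{thesis}) treat $N$ relays, each of which decodes a common part and its own private part, and they state a rate as a minimum over cuts. Distributed decode-forward \cite{ddf} and its combination with noisy network coding \cite{leechung} came later. They rely on multicoding and have different rate expressions.

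A proof by rate splitting has two stages. It first derives constraints on the rates of the parts, and then eliminates these rates. Chern and \"Ozg\"ur \cite{chern} carry out the second stage for the Gaussian diamond network, without a common part, by Edmonds' polymatroid intersection theorem. In \cite{tangvu} there are $N+2$ rates, and some consequences of the constraints are derived. It is not shown that these consequences suffice for a split to exist.

In this paper, we show that they do not suffice, and that no other code can close the gap: \cite[Theorem~1]{tangvu} is false for every $N\geq2$ (Theorem~\ref{thm:counter}). We therefore cannot prove it as printed. We prove instead a corrected bound for finite alphabets (Theorem~\ref{thm:main}), which includes every rate that the constraints of \cite{tangvu} allow (Proposition~\ref{prop:split}).

Two changes to the scheme make the proof short. First, bin indices replace the message parts. Each cut then appears directly as an error event, and the rates can simply be written down. Second, all private indices are forwarded with the same delay. The destination then decodes backward with one typicality test, where \cite{tangvu} combines tests in $N+1$ blocks. This increases the decoding delay, which does not affect a capacity bound.

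The ingredients are known. The superposition structure is that of \cite{tangvu}, the relays use sliding windows as in \cite{xie}, and backward decoding is due to Willems (see \cite{willems,kramer}). Forwarding bin indices goes back to \cite{cover}. The closest use of it is the parity forwarding of Razaghi and Yu \cite{razaghi}, who count bin collisions under joint decoding and obtain single-relay partial decode-forward in this way. Our converse adapts the method of Ozarow \cite{ozarow}, as applied to diamond networks by Kang, Liu and Chong \cite{kang} and by Saeedi Bidokhti and Kramer \cite{bidokhti}.

%----------------------------------------------------
\section{Preliminaries}\label{sec:pre}
\subsection{Discrete Memoryless Relay Networks}
A discrete memoryless relay network (DM-RN) is a channel $p(y_1,\dots,y_{N+1}|x_0,\dots,x_N)$ on finite alphabets, with $N\geq1$. Node $0$ is the source, nodes $1,\dots,N$ are relays, and node $N+1$ is the destination. In a code of length $n$, the source maps a uniform message $M$ to $x_0^n$, each input of a relay is a function of that relay's earlier outputs, and the destination estimates $M$ from $y_{N+1}^n$. The capacity $C$ is the supremum of the rates attainable with vanishing average error probability. Logarithms are binary.

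We use the typical sets $\mathcal T_\epsilon^{(n)}$ of \cite{book} and the joint typicality lemma \cite[Sec.~2.5]{book}. It states that if $(X,Y,Z)\sim p$, the sequences $x^n,y^n$ are arbitrary, and $\tilde Z^n\sim\prod_i p(z_i|x_i)$, then
\begin{align}\label{eq:jtl}
\Pr\{(x^n,y^n,\tilde Z^n)\in\mathcal T_\epsilon^{(n)}\}\leq2^{-n(I(Z;Y|X)-\delta)},
\end{align}
where $\delta=\delta(\epsilon)\to0$ as $\epsilon\to0$.

\subsection{Definitions and Notation}
Let $T=\{1,\dots,N\}$ and $S^c=T\setminus S$. Write $X_i^j=(X_i,\dots,X_j)$, $X_S=(X_k)_{k\in S}$, $W=W_0^N$, $Y=Y_{N+1}$ and $x^+=\max\{x,0\}$. Given an order $\pi$ of the relays, we number them in that order. As in \cite{tangvu}, the inputs and the finite auxiliary variables have a distribution
\begin{align}\label{eq:p}
p={}&\prod_{k=0}^Np(w_k|w_{k+1}^N)\prod_{k=1}^Np(x_k|w_k^N)\,p(u_k|w_0^N,x_k)\nonumber\\
&\times p(x_0|w_0^N,x_1^N,u_1^N).
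\end{align}
For $k\in T$ and $S\subseteq T$, define
\begin{align*}
a_k&=I(U_k;Y_k|W,X_k),\\
b_k&=I(W_0^{k-1};Y_k|X_k,W_k^N),\\
d(S)&=I(X_0,X_S,U_S;Y|X_{S^c},U_{S^c},W),\\
\Iall&=I(U_1^N,X_0^N,W;Y),\\
F(S)&=d(S)+\sum_{k\in S^c}a_k,\qquad D=\min_{S\subseteq T}F(S).
\end{align*}
The function $d$ is nondecreasing, because $d(S)$ equals $H(Y|X_{S^c},U_{S^c},W)$ minus a term that does not depend on $S$.

The claim of \cite[Theorem~1]{tangvu} is that $C\geq\sup_\pi\sup_p\RTV(p)$, where
\begin{align}\label{eq:tv}
\RTV=\min\Big\{\Iall,\ \min_{S\subsetneq T}\Big[F(S)+\min_{k\in S^c}b_k\Big]\Big\}.
\end{align}
For $S=T$ the inner minimum would be empty. We omit this cut, as \cite[Corollary~1]{tangvu} does. Remark~\ref{rem:convention} shows that keeping it does not save the claim.

%----------------------------------------------------
\section{A Network Partial Decode-Forward Scheme Based on Binning}\label{sec:scheme}
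The source computes $N+1$ independent bin indices of each message. All relays decode the common index, which advances by one relay per block. Relay $k$ also decodes the $k$th private index. All the private indices are forwarded together, $N$ blocks after the source first sent them, and the destination decodes the message from that block.

\begin{thm}\label{thm:main}
The capacity of every DM-RN with $N$ relays satisfies $C\geq\sup_\pi\sup_pR^*(p)$, where $p$ has the form \eqref{eq:p} and
\begin{align}\label{eq:main}
R^*=\min\bigg\{\Iall,\ \min_{S,B}\bigg[D+\frac{F(S)-D+\sum_{k\in B}b_k}{|B|}\bigg]\bigg\}.
\end{align}
The inner minimum is over $S\subsetneq T$ and nonempty $B\subseteq S^c$.
\end{thm}

The terms with $|B|=1$ are exactly those of \eqref{eq:tv}. The terms with $|B|\geq2$ are the correction.

\begin{proof}
Fix $\pi$ and $p$ with $R^*>0$. The code uses numbers $r,c_1,\dots,c_N\geq0$ such that
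\begin{align}
c_k&\leq a_k,\qquad r+c_k\leq a_k+b_k&&(k\in T),\label{eq:relay}\\
R^*&\leq r+d(S)+\sum_{k\in S^c}c_k&&(S\subseteq T).\label{eq:dest}
\end{align}
They are given in Section~\ref{sec:rates}. Fix $R>0$ and $\theta<1$ with $R<\theta R^*$. We send messages $m_1,\dots,m_K\in[1:\lceil2^{nR}\rceil]$ in $K+N$ blocks of length $n$. For $t\notin[1:K]$, all nodes take $m_t=1$.

\subsection{Codebook generation}
Let $L_0=\lceil2^{n\theta r}\rceil$ and $L_k=\lceil2^{n\theta c_k}\rceil$. For each message value $m$ and each $0\leq k\leq N$, draw a bin index $h_k(m)\in[1:L_k]$ uniformly and independently.

Call each variable in \eqref{eq:p} a \emph{layer}, and call the variables on which its factor is conditioned its \emph{parents}. In block $j$, the layers carry the following labels.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Layer&Parents&Label in block $j$\\
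\hline
$W_k$, $0\leq k\leq N$&$W_{k+1}^N$&$h_0(m_{j-k})$\\
$X_k$, $k\in T$&$W_k^N$&$h_k(m_{j-N})$\\
$U_k$, $k\in T$&$W,\ X_k$&$h_k(m_j)$\\
$X_0$&all other layers&$m_{j-N}$\\
\hline
\end{tabular}
\end{center}
The \emph{address} of a layer is its label together with the labels of its parents. A parent of a parent is again a parent, so an address determines the addresses of the parents. For each layer, parents first, and each possible address, draw a codeword of length $n$ symbol by symbol from the layer's factor in \eqref{eq:p}, given the codewords of its parents. The codebooks of different blocks are independent of each other and of the bin indices.

\subsection{Encoding}
In block $j$, each node $k\in\{0\}\cup T$ sends the codeword of $X_k$ at the address given by the table. For relay $k$, this address consists of $h_k(m_{j-N})$ and $h_0(m_{j-k}),\dots,h_0(m_{j-N})$. The relay will decode $h_0(m_t)$ and $h_k(m_t)$ at the end of block $t+k-1$, so it has estimates of all these labels in time.

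\subsection{Decoding}
A set $\cA$ of layers is \emph{closed} if it contains the parents of its members. A receiver \emph{tests} trial labels on a closed set by checking whether their codewords are jointly typical with its output in that block. One lemma covers all the tests.

\begin{lem}\label{lem:test}
Fix the true labels of a block, and let all nodes transmit according to them. Fix a receiver $k$ and trial labels on a closed set $\cA$. Let $\cG\subseteq\cA$ consist of the layers whose trial address is not the true one. If $\cG=\emptyset$, the test passes with probability tending to $1$. Otherwise it passes with probability at most
\[
2^{-n(I(\cG;Y_k|\cA\setminus\cG)-\delta)}.
\]
\end{lem}
\begin{proof}
The true codewords and the outputs are i.i.d.\ according to $p$ and the channel, which gives the first claim. A layer of $\cA$ with a parent in $\cG$ is itself in $\cG$, so $\cA\setminus\cG$ is closed. Hence the conditional law of $\cG$ given $\cA\setminus\cG$ is the product of the factors of $\cG$ in \eqref{eq:p}. The trial codewords of $\cG$ lie at addresses that the transmission did not use. Given the true codewords and the outputs, they are therefore drawn from this product. Now apply \eqref{eq:jtl}.
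\end{proof}

\subsubsection{Sliding window decoding at relay $k$}
For $t=1,\dots,K$, at the end of block $t+k-1$, the relay estimates $(h_0(m_t),h_k(m_t))$ by the unique pair $(s,v)$ that passes these tests:
\begin{itemize}
\item in block $t$, the test on $\{W_0^N,X_k,U_k\}$, with label $s$ on $W_0$ and label $v$ on $U_k$;
\item in block $t+i$, for each $1\leq i<k$, the test on $\{W_i^N,X_k\}$, with label $s$ on $W_i$.
\end{itemize}
Every other label in these tests is $h_0$ or $h_k$ of a message earlier than $m_t$, so the relay already has it.

\subsubsection{Backward decoding at the destination}
For $t=K,\dots,1$, the destination uses block $t+N$ alone. The labels of this block depend only on $m_t,\dots,m_{t+N}$, and it already has all of these except $m_t$. It declares the unique $m$ which, put in place of $m_t$, passes the test on all layers.

\subsubsection{Probability of error}
Consider the system in which the relays always transmit according to the true labels, and each decoder is given the true values of its earlier decisions. It coincides with the real system up to the first failed decision. So it suffices to bound each of the $K(N+1)$ decisions in this system, where the blocks are independent given the messages and the bin indices.

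The correct candidate passes with probability tending to $1$ by Lemma~\ref{lem:test}. Appendices~\ref{app:relay} and~\ref{app:dest} deduce from \eqref{eq:relay} and \eqref{eq:dest} that, for small $\epsilon$, the probability that a wrong candidate passes tends to $0$ as $n\to\infty$. Thus some choice of bins and codebooks achieves the rate $RK/(K+N)$, which can be made arbitrarily close to $R^*$.

\subsection{Choice of Rates}\label{sec:rates}
Take
\[
r=R^*-D,\qquad c_k=a_k-(r-b_k)^+.
\]
Then \eqref{eq:relay} is immediate. Also $r\geq0$, since $\Iall\geq d(T)=F(T)\geq D$ and the other terms of \eqref{eq:main} are at least $D$. For every $S\subseteq T$,
\begin{align}\label{eq:key}
\sum_{k\in S^c}(r-b_k)^+\leq F(S)-D.
\end{align}
Indeed, let $B=\{k\in S^c:b_k<r\}$. If $B$ is empty, \eqref{eq:key} holds by the definition of $D$. Otherwise it says that $R^*$ is at most the $(S,B)$ term of \eqref{eq:main}. Rearranging \eqref{eq:key} gives \eqref{eq:dest}.

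Finally, let $F(S_0)=D$ and $S=S_0\setminus\{k\}$. Since $d$ is nondecreasing, $F(S)\leq D+a_k$. Then \eqref{eq:key} gives $(r-b_k)^+\leq a_k$, that is, $c_k\geq0$.
\end{proof}

\subsection{Comparison with Rate Splitting}
In \cite[Sec.~III-C]{tangvu}, the message has a common part of rate $R_0$ and private parts of rates $R_1,\dots,R_{N+1}$. With $R=\sum_iR_i$, the closure of the constraints obtained there is described by
\begin{gather}
R_k\leq a_k,\qquad R_0+R_k\leq a_k+b_k\quad(k\in T),\label{eq:tv1}\\
R\leq\Iall,\qquad R_{N+1}+\sum_{k\in S}R_k\leq d(S)\quad(S\subseteq T).\label{eq:tv2}
\end{gather}
Theorem~\ref{thm:main} loses none of these rates.

\begin{prop}\label{prop:split}
Every solution of \eqref{eq:tv1} and \eqref{eq:tv2} has $R\leq R^*$.
\end{prop}
\begin{proof}
Add the constraint for $S$ to the constraints $R_k\leq a_k$, $k\in S^c$. This gives $R-R_0\leq F(S)$ for all $S$, so $R-R_0\leq D$. Using $R_0+R_k\leq a_k+b_k$ instead for $k\in B\subseteq S^c$ gives
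\[
R+(|B|-1)R_0\leq F(S)+\sum_{k\in B}b_k.
\]
Add $|B|-1$ times the inequality $R-R_0\leq D$, and divide by $|B|$.
\end{proof}

\subsection{Special Networks}
\begin{cor}\label{cor:printed}
If at most one relay has $b_k<\RTV(p)-D$, then $R^*(p)=\RTV(p)$. In particular, the printed bound holds for $N=1$.
\end{cor}
\begin{proof}
Let $k$ minimize $b_k$ over $B$. The $(S,B)$ term of \eqref{eq:main} is the average of $F(S)+b_k$ and the numbers $D+b_l$, $l\in B\setminus\{k\}$. Each of these is at least $\RTV$.
\end{proof}

If the $U_k$ are constant and $W_k=X_k$ for $0\leq k\leq N$, then $F=0$ identically, and \eqref{eq:main} becomes the decode-forward rate of \cite{xie},
\[
\min_{1\leq k\leq N+1}I(X_0^{k-1};Y_k|X_k^N).
\]

For $N=2$, the only new term is the minimum over $S$ of $\frac12[F(S)+F(\emptyset)+b_1+b_2]$. For $S\neq T$ this quantity is an average of two numbers that are at least $\RTV$. Hence
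\begin{align}\label{eq:two}
R^*=\min\Big\{\RTV,\ \frac{d(T)+d(\emptyset)+\sum_{k=1}^2(a_k+b_k)}{2}\Big\}.
\end{align}
An inequality on $2R$ of this kind is formed in \cite[Sec.~III-D]{tangvu} and discarded as redundant. Its right side there counts each $a_k$ twice, although the constraints give it only once. For the two-relay diamond network, a term of the same kind appears in \cite[Theorem~2]{bidokhti}.

%----------------------------------------------------
\section{Diamond Relay Networks}\label{sec:counter}
We now show that the added terms cannot all be dropped, whatever code is used. In the network below, rate $2N$ would require the relays to receive independent data and also to agree on part of their inputs.

Let $N\geq2$ and $\ell=2N-2$. The source has a separate noiseless two-bit link to each relay, so $X_0=(Y_1,\dots,Y_N)$ with $Y_k\in\{0,1\}^2$. Relay $k$ sends $X_k=(A_k,V_k)$, where $A_k\in\{0,1\}^4$ and $V_k\in\{0,1\}^\ell$. The destination receives $Y=(Z,Z')$ as follows.
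\begin{itemize}
\item If $A_1=\dots=A_N$, then $Z$ is this common value or an erasure, each with probability $1/2$, and $Z'=V_1\oplus\dots\oplus V_N$.
\item Otherwise, $Z$ is an erasure and $Z'$ is uniform on $\{0,1\}^\ell$.
\end{itemize}

\begin{thm}\label{thm:counter}
For each $N\geq2$, this network has a distribution $p$ of the form \eqref{eq:p} such that
\[
C=R^*(p)=2N-2+\frac2N<2N=\RTV(p).
\]
\end{thm}
\begin{proof}
Let $W_N\in\{0,1\}^4$, the $U_k\in\{0,1\}^2$ and the $V_k$ be independent and uniform. Let $W_0,\dots,W_{N-1}$ be constant, $A_k=W_N$ and $X_0=(U_1,\dots,U_N)$. Then
\[
a_k=2,\qquad b_k=0,\qquad\Iall=\ell+2,\qquad d(\emptyset)=0,
\]
and $d(S)=\ell$ for $S\neq\emptyset$. Thus $F(\emptyset)=2N=\ell+2$, while $F(S)=\ell+2|S^c|$ for $S\neq\emptyset$. It follows that $D=\ell$ and $\RTV=2N$. The minimum in \eqref{eq:main} is attained at $S=\emptyset$, $B=T$, and equals $\ell+2/N$. By Theorem~\ref{thm:main}, $C\geq\ell+2/N$.

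For the converse, take any code of length $n$. Let $J_k$ be the whole sequence received by relay $k$, and let $J=(J_1,\dots,J_N)$. Then $H(J_k)\leq2n$, and $J_k$ determines all inputs of relay $k$. Let $q$ be the expected number of times at which the $A_k$ are not all equal, and put $\eta=H(Z^n)-n$. From the channel law,
\[
H(Z^n|J)=n-q,\qquad H(Y^n|J)=n-q+\ell q.
\]
Since $H(Y^n)\leq n+\eta+\ell n$, we obtain
\begin{align}\label{eq:c1}
I(J;Y^n)\leq\eta+\ell n-(\ell-1)q.
\end{align}

Every unerased symbol of $Z^n$ equals the corresponding $A_k$. So $J_k$ and the erasure pattern determine $Z^n$, and $H(Z^n|J_k)\leq n$. Hence $I(J_k;Z^n)\geq\eta$ and $H(J_k|Z^n)\leq2n-\eta$. Therefore
\begin{align}\label{eq:c2}
I(J;Y^n)\leq H(J)&\leq I(J;Z^n)+\sum_{k=1}^NH(J_k|Z^n)\nonumber\\
&\leq\eta+q+N(2n-\eta).
\end{align}

Add $N-1$ times \eqref{eq:c1} to \eqref{eq:c2}. The terms in $\eta$ cancel, and the coefficient of $q$ is $1-(N-1)(\ell-1)\leq0$. Thus
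\[
I(M;Y^n)\leq I(J;Y^n)\leq\frac{2N+(N-1)\ell}{N}\,n=\Big(\ell+\frac2N\Big)n.
\]
Fano's inequality gives $C\leq\ell+2/N$.
\end{proof}

For example, with two relays the printed bound is at least $4$ bits and the capacity is $3$ bits.

\begin{rem}
The failure persists when the source has a direct link to the destination. Add a noiseless one-bit link with an independent uniform input. This raises $\RTV$ by one, and it raises the bound on $I(M;Y^n)$ by at most $n$.
\end{rem}

\begin{rem}\label{rem:convention}
One might include $S=T$ in \eqref{eq:tv} and read the empty minimum as $0$. That statement is false for three or more relays. Append to the network a last relay, numbered $N+1$, which receives $Z$ and has a noiseless two-bit link to the destination. The capacity is unchanged, since the destination can compute everything this relay sends. Give the new relay an independent uniform input and constant auxiliary variables. Then $a_{N+1}=0$, $b_{N+1}=2$ and $\Iall=2N+2$. Every cut, including the full set, now has $F(S)\geq2N$, except $S=\{1,\dots,N\}$, for which $F(S)+b_{N+1}=2N$. The formula still gives $2N$.
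\end{rem}

%----------------------------------------------------
\section{Conclusion}\label{sec:conclusion}
The partial decode-forward bound of \cite{tangvu} holds for one relay and can exceed the capacity for two or more. With the additional terms in \eqref{eq:main}, it holds for every DM-RN and includes all rates allowed by the original decoding constraints. Its proof needs one typicality lemma, a count of bin collisions, and an explicit choice of bin rates. For every $N\geq2$, there is a network on which the term with $B=T$ equals the capacity. We have not treated Gaussian networks, and we make no claim about the Gaussian corollary of \cite{tangvu}.

\appendices
\section{Error analysis at relay $k$}\label{app:relay}
Condition on the messages and the bin indices, and apply Lemma~\ref{lem:test} to a wrong pair $(s,v)$.

If only $v$ is wrong, then $\cG=\{U_k\}$ in block $t$, and the exponent is $a_k$. If $s$ is wrong, then $\cG=\{W_0,U_k\}$ in block $t$, and $\cG=\{W_i\}$ in block $t+i$ for $1\leq i<k$. The blocks are independent, so the exponents add. By the chain rule, their sum is
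\begin{multline*}
I(W_0,U_k;Y_k|W_1^N,X_k)\\
+\sum_{i=1}^{k-1}I(W_i;Y_k|W_{i+1}^N,X_k)=a_k+b_k.
\end{multline*}
Hence some wrong pair passes with probability at most
\[
(L_k-1)\,2^{-n(a_k-\delta)}+(L_0-1)L_k\,2^{-n(a_k+b_k-k\delta)}.
\]
The first term is zero if $c_k=0$, and otherwise $\theta c_k<a_k$ by \eqref{eq:relay}. The second is zero if $r=0$, and otherwise $\theta(r+c_k)<a_k+b_k$. For small $\epsilon$, both terms tend to $0$.

\section{Error analysis at destination $N+1$}\label{app:dest}
Condition on the messages and fix $m\neq m_t$. In block $t+N$, replacing $m_t$ by $m$ changes the label of $X_0$, and can change only those of $W_N$ and $X_1,\dots,X_N$ besides. We apply Lemma~\ref{lem:test} given the bin indices, and then average over them.

If $h_0(m)\neq h_0(m_t)$, every address changes, because $W_N$ is a parent of every other layer. The exponent is then $\Iall$.

Otherwise, let $S=\{k\in T:h_k(m)\neq h_k(m_t)\}$. Then $\cG=\{X_0,X_S,U_S\}$, and the exponent is $d(S)$. For a given $S$, this case requires $h_k(m)=h_k(m_t)$ for all $k\in\{0\}\cup S^c$, which has probability $1/(L_0\prod_{k\in S^c}L_k)$.

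There are at most $2^{nR}$ wrong messages, so one of them passes with probability at most
\[
2^{n(R-\Iall+\delta)}+\sum_{S\subseteq T}2^{n\left(R-\theta r-\theta\sum_{k\in S^c}c_k-d(S)+\delta\right)}.
\]
For small $\epsilon$ this tends to $0$, since $R<\Iall$ and, by \eqref{eq:dest},
\[
R<\theta R^*\leq\theta r+\theta\sum_{k\in S^c}c_k+d(S).
\]

\begin{thebibliography}{16}
\bibitem{meulen}
E.~C. van der Meulen, ``Three-terminal communication channels,'' \emph{Adv. Appl. Probab.}, vol.~3, pp.~120--154, 1971.
\bibitem{cover}
T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, pp.~572--584, 1979.
\bibitem{xie}
L.-L. Xie and P.~R. Kumar, ``An achievable rate for the multiple-level relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1348--1358, 2005.
\bibitem{ghabeli}
L.~Ghabeli and M.~R. Aref, ``Simultaneous partial and backward decoding approach for two-level relay networks,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009.
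\bibitem{tangvu}
Y.~Tang and M.~Vu, ``A partial decode-forward scheme for a network with $N$ relays,'' arXiv:1303.6919, 2013.
\bibitem{thesis}
Y.~Tang, ``Partial decode-forward in relay networks,'' thesis, McGill University, 2013.
\bibitem{ddf}
S.~H. Lim, K.~T. Kim, and Y.-H. Kim, ``Distributed decode-forward for relay networks,'' arXiv:1510.00832, 2015.
\bibitem{leechung}
S.-H. Lee and S.-Y. Chung, ``Noisy network coding with partial DF,'' arXiv:1505.05435, 2015.
\bibitem{chern}
B.~Chern and A.~\"Ozg\"ur, ``Achieving the capacity of the $N$-relay Gaussian diamond network within $\log N$ bits,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, pp.~7708--7718, 2014.
\bibitem{willems}
F.~M.~J. Willems and E.~C. van der Meulen, ``The discrete memoryless multiple-access channel with cribbing encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~3, pp.~313--327, 1985.
\bibitem{kramer}
G.~Kramer, M.~Gastpar, and P.~Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~9, pp.~3037--3063, 2005.
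\bibitem{razaghi}
P.~Razaghi and W.~Yu, ``Parity forwarding for multiple-relay networks,'' arXiv:0711.2712, 2007.
\bibitem{ozarow}
L.~Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol.~59, no.~10, pp.~1909--1921, 1980.
\bibitem{kang}
W.~Kang, N.~Liu, and W.~Chong, ``The Gaussian multiple access diamond channel,'' arXiv:1104.3300, 2011.
\bibitem{bidokhti}
S.~Saeedi Bidokhti and G.~Kramer, ``Capacity bounds for a class of diamond networks,'' arXiv:1401.6135, 2014.
\bibitem{book}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\end{thebibliography}

\end{document}
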